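# A Short Proof of the Convergence Rates of Gaussian Process Regression with Nearest Neighbours

Claude

*Autonomous unpublished manuscript*

## Abstract

The $GPnn$ and $NNGP$ predictors make Gaussian process ($GP$) regression affordable by conditioning on just $m$ of the $n$ observations, those closest to the test point. The main theorem of Allison, Maciazek and Stephenson (2026) bounds their $L_2$-risk and gives the rate $n^{-2\alpha/(2p+d)}$, where $p$ and $\alpha$ are Hölder exponents and $d$ is the dimension. We give a short, self-contained proof. Positive semidefiniteness alone shows that the squared norm of the prediction weights exceeds $1/m$ by at most a multiple of the squared kernel radius of the neighbourhood. The usual argument for nearest-neighbour averaging then applies, with one extra factor. No matrix perturbation theory or splitting into good and bad events is needed, and a single calculation covers both predictors. The proof also relaxes the condition $d>4(\alpha+p)$ to $d>2(\alpha+p)$ and requires fewer moments of the covariates.

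## 1. Introduction

Exact $GP$ regression requires the solution of an $n\times n$ linear system. Nearest-neighbour versions solve an $m\times m$ system at each test point instead, and return a weighted sum of the $m$ closest responses. With equal weights this would be classical $m$-NN regression, whose risk is easy to bound. The $GP$ weights, however, can be negative, need not sum to one, and come from a system whose conditioning deteriorates as $m$ grows.

The central result of Allison, Maciazek and Stephenson (2026), cited below as AMS, is the theorem *Convergence Rates* in their Section 5. It states that the risk of either predictor satisfies

$$
\mathcal R_n\le \frac{\sigma_\xi^2}{m}+A_1\Big(\frac mn\Big)^{2\alpha/d}+A_2\,m\Big(\frac mn\Big)^{2(\alpha+p)/d}. \tag{1}
$$

Their proof aims to show that the weight vector is close to the uniform one. We show that it is enough to control two scalars: the norm of the weight vector, and its inner product with the vector of correlations to the test point. This gives the following.

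1. **An elementary proof of (1).** One inequality for the weights, valid for every configuration of neighbours, bounds the conditional risk by a product of two factors. Multiplying out and taking expectations gives the three terms of (1). The required moment bound for nearest-neighbour distances is also proved here.

2. **Weaker hypotheses.** The dimension threshold is halved and the moment condition is weakened. Isotropy of the kernel and Gaussianity of the latent field are not used.

3. **Low dimensions.** The same inequality gives the companion result of AMS for compactly supported covariates, at every sample size.

Section 4 states the results and outlines the argument. Appendices A–C contain the complete proofs. The results of AMS on consistency without Hölder assumptions and on hyper-parameter robustness are not considered here.

## 2. Prior Work

Conditioning on nearby observations goes back at least to Vecchia (1988). The $NNGP$ models are due to Datta et al. (2016) and Finley et al. (2019), and $GPnn$ to Allison et al. (2023). Stephenson et al. (2024) study $GPnn$ rates for weakly stationary random fields. They handle misspecified kernels by a Neumann expansion of the inverse Gram matrix, with higher-order remainder terms.

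The only earlier argument for (1) that we know of is that of AMS. It applies perturbation bounds for linear systems around the limiting Gram matrix, estimates the bias, noise and random-field terms separately, and uses a second set of bounds on the event that the neighbourhood is large. One step needs correction. The limiting matrix is proportional to $\lambda I+\mathbf 1\mathbf 1^T$, with $\lambda$ the assumed noise-to-signal ratio, and their Appendix B takes its $\ell_1$ condition number to be $1$. Since the inverse is $\lambda^{-1}\big(I-\mathbf 1\mathbf 1^T/(m+\lambda)\big)$, the condition number is $1+2(m-1)/\lambda$. The difference matters when $m$ grows with $n$. Our proof uses no condition numbers and confirms that (1) is true.

Several of our ingredients are known.

- The lower bound on $\tau$ in Lemma A.1 amounts to an upper bound on the posterior variance, of the kind found in Lederer et al. (2021) and Stephenson et al. (2024, Lemma 4).
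- The posterior variance is used to control the norm of the $GP$ weights in the bandit literature, for example by Vakili et al. (2021).
- Lemma B.1 is a version for the $m$-th neighbour of Kohler et al. (2006, Lemma 1). We prove it by the ball-packing method (see Liitiäinen et al., 2008; Biau and Devroye, 2015) and a standard weighted Hölder inequality (see, for example, Zhao and Lai, 2018).
- Lemma B.2 is a standard order-statistics computation (Biau and Devroye, 2015).

Our contribution is to put the first two ideas in a form that reduces (1) to the classical $m$-NN calculation of Györfi et al. (2002, Chapter 6).

## 3. Preliminaries

**Notation.** The training covariates $\mathcal X_1,\dots,\mathcal X_n$ and the test covariate $\mathcal X_*$ are i.i.d. with law $P_{\mathcal X}$ on $\mathbb R^d$. Given the covariates, $x_*$ denotes the test point and $x_1,\dots,x_m$ its $m$ nearest training points in the Euclidean norm $\|\cdot\|$, in order of distance. Ties are broken by index. The responses at these points are $y_1,\dots,y_m$, and

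$$
d_i:=\|x_i-x_*\|,\qquad r:=\min\{d_m,1\}.
$$

**Response Models.** The responses are $\mathcal Y_i=f(\mathcal X_i)+\Xi_i$. For $GPnn$, the function $f$ is deterministic. For $NNGP$,

$$
f(x)=t(x)^Tb+w(x),
$$

where $t=(t_1,\dots,t_{d_T})$ is a vector of known regressors. The random field $w$ is centred, jointly measurable and independent of the covariates. It has constant variance $\sigma_w^2$ and correlation function $\tilde c$.

**Predictive Means.** Let $c$ be a symmetric positive semidefinite kernel with $c(x,x)=1$. Fix hyper-parameters $\hat\ell,\hat\sigma_f^2,\hat\sigma_\xi^2>0$ and $\hat b\in\mathbb R^{d_T}$, and put

$$
\lambda:=\frac{\hat\sigma_\xi^2}{\hat\sigma_f^2},\qquad \Gamma:=1+\frac\lambda m,\qquad C_{ij}:=c(x_i/\hat\ell,x_j/\hat\ell),\qquad k_i:=c(x_*/\hat\ell,x_i/\hat\ell).
$$

After cancelling $\hat\sigma_f^2$, the predictors of AMS have the weight vector

$$
a:=\Gamma\,(C+\lambda I)^{-1}k, \tag{2}
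$$

and are given by

$$
\tilde\mu_{GPnn}(x_*)=\sum_{i=1}^m a_iy_i,\qquad
\tilde\mu_{NNGP}(x_*)=t(x_*)^T\hat b+\sum_{i=1}^m a_i\big(y_i-t(x_i)^T\hat b\big).
$$

**$L_2$-risk.** For either predictor $\tilde\mu$, the risk is

$$
\mathcal R_n:=\mathbb E\big[(\tilde\mu(\mathcal X_*)-f(\mathcal X_*))^2\big].
$$

The expectation is over the covariates, the noise and, for $NNGP$, the field.

## 4. Convergence Rates

We work under three assumptions.

**(A.1)** For some $0<p\le1$ and all $x,x'$, we have $1-c(x,x')\le L_c\|x-x'\|^{2p}$.

**(A.2)** For $GPnn$, $|f|\le B_f$ and $|f(x)-f(x')|\le L_f\|x-x'\|^q$. For $NNGP$,

$$
|t_j|\le B_T,\qquad |t_j(x)-t_j(x')|\le L_j\|x-x'\|^{q_j},\qquad 1-\tilde c(x,x')\le L_{\tilde c}\|x-x'\|^{2q_0}.
$$

All exponents are positive.

**(A.3)** Given the covariates and the field, the $\Xi_i$ are centred and uncorrelated, with variance $\sigma_\xi^2$.

Set $\alpha:=\min\{p,q\}$ for $GPnn$ and $\alpha:=\min\{p,q_0,q_1,\dots,q_{d_T}\}$ for $NNGP$. In both cases write

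$$
s:=2(\alpha+p).
$$

**Theorem 1 (Convergence Rates).** *Assume (A.1–3). Suppose that $d>s$ and that $\mathbb E\|\mathcal X_*\|^\beta<\infty$ for some $\beta>sd/(d-s)$. Then there are constants $A_1,A_2$ such that (1) holds for all $1\le m\le n$. Moreover, for each $\gamma\in[\alpha,p]$, the choice $m=\lceil n^{2\gamma/(2\gamma+d)}\rceil$ gives*

$$
\mathcal R_n\le(\sigma_\xi^2+A_1+A_2)\,n^{-2\alpha/(2\gamma+d)}. \tag{3}
$$

*The constants depend only on $d$, $\beta$, $\mathbb E\|\mathcal X_*\|^\beta$, the hyper-parameters, the constants in (A.1–3) and, for $NNGP$, on $b$ and $\sigma_w$.*

**Proof Roadmap.** *Full proof:* Appendix C.

*Strategy.* For constants $\kappa$ and $H$, and for every realisation of the covariates, we show that

$$
\mathbb E\big[(\tilde\mu(x_*)-f(x_*))^2\mid\text{covariates}\big]\le\Big(1+\frac{2\kappa}{\lambda}\,m\,r^{2p}\Big)\Big(\frac{\sigma_\xi^2}{m}+H^2r^{2\alpha}\Big). \tag{4}
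$$

The second factor has the form of the usual $m$-NN bound, and the first factor bounds $m\|a\|^2$. We then average over $r$.

- Lemma A.1 bounds the weights.
- Lemma A.2 deduces (4).
- Lemma B.1 bounds the moments of $r$. ∎

**Remark 2 (Comparison with AMS).** Theorem 1 with $\gamma=p$ contains their theorem. Their kernel is a strictly decreasing function of Euclidean distance, so their neighbours are the Euclidean ones. Their hypotheses include (A.1–3), together with $d>2s$ and $\beta>2sd/(d-2s)$, which imply our conditions on $d$ and $\beta$. Their constants also depend on the moment of $\mathcal X_*$, through the lemma of Kohler et al. (2006). The condition $\hat\sigma_\xi^2>0$ is implicit in their theorem, since their $A_2$ has $\hat\sigma_\xi$ in a denominator. Remark C.1 shows that it cannot be dropped.

**Remark 3 (Stone's rate).** For $GPnn$ with $q\le p$, the choice $\gamma=q$ gives $n^{-2q/(2q+d)}$, the minimax rate for $q$-Hölder functions (Stone, 1982). When $q<p$, this is faster than the rate obtained with $\gamma=p$.

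Spatial data usually have $d=2$ or $3$, where $d>s$ may fail. Inequality (4) does not involve the dimension, so only the moment bound for $r$ has to be replaced.

**Proposition 4 (Compact Support).** *Assume (A.1–3), and let $P_{\mathcal X}$ have a compact convex support on which it has a density bounded away from zero. Then (1) and (3) hold for every $d\ge1$ and every $n$, with constants that may also depend on $P_{\mathcal X}$.*

**Proof Roadmap.** *Full proof:* Appendix C. Lemma B.2 takes the place of Lemma B.1. ∎

## 5. Summary and Conclusions

The convergence rates of $GPnn$ and $NNGP$ follow from the $m$-NN argument once the norm of the weights is controlled. In the resulting bound, replacing equal weights by $GP$ weights costs a factor $1+O(mr^{2p})$. This factor accounts for the third term of (1). It also explains the schedule $m=n^{2p/(2p+d)}$: when $r$ is of order $(m/n)^{1/d}$, this is the fastest growth of $m$ that keeps the factor bounded.

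## Appendix A. Key Bounds for the Weights and the Conditional Risk

**Lemma A.1 (Weights).** *Let $a$ be given by (2), and put $\tau:=k^Ta$. If $1-k_i\le\epsilon$ for all $i$, then*

$$
0\le1-\tau\le2\epsilon,\qquad \|a\|^2\le\frac1m+\frac{2\epsilon}{\lambda}.
$$

**Proof.** The Gram matrix $G=\begin{pmatrix}1&k^T\\k&C\end{pmatrix}$ is positive semidefinite with unit diagonal, so its entries lie in $[-1,1]$. Put $K:=C+\lambda I$. Then $Ka=\Gamma k$ and $a^TKa=\Gamma\tau$.

The uniform vector $u:=\mathbf 1/m$ satisfies $u^TKu\le1+\lambda/m=\Gamma$ and $u^Tk\ge1-\epsilon$. Hence

$$
0\le(a-u)^TK(a-u)\le\Gamma\tau-2\Gamma(1-\epsilon)+\Gamma,
$$

which gives $1-\tau\le2\epsilon$.

Evaluating the quadratic form of $G$ at $(-\tau,a)$ gives $\tau^2\le a^TCa$. Cauchy–Schwarz gives $\tau^2\le m\|a\|^2$. Therefore

$$
\frac\lambda m\,\tau^2\le\lambda\|a\|^2=\Gamma\tau-a^TCa\le\tau(\Gamma-\tau).
$$

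Comparing the two ends shows that $\Gamma\tau^2\le\Gamma\tau$, so $0\le\tau\le1$. The same display then yields $\lambda\|a\|^2\le\Gamma-\tau\le\lambda/m+2\epsilon$. ∎

To treat the two models together, define

$$
g:=f\quad\text{for }GPnn,\qquad g:=t^T(b-\hat b)+w\quad\text{for }NNGP.
$$

Let $\|\cdot\|_{L_2}$ denote the root mean square over the field and the noise, with the covariates held fixed. By (A.2), there are constants $B$ and $L$ such that, for all $x,x'$,

$$
\|g(x)\|_{L_2}\le B,\qquad \|g(x)-g(x')\|_{L_2}\le L\min\{\|x-x'\|,1\}^\alpha. \tag{5}
$$

For $GPnn$, take $B=B_f$ and $L=2B+L_f$. For $NNGP$, we have $\mathbb E[(w(x)-w(x'))^2]=2\sigma_w^2(1-\tilde c(x,x'))$, so we may take

$$
B=B_T\|b-\hat b\|_1+\sigma_w,\qquad L=2B+\sum_jL_j|b_j-\hat b_j|+\sigma_w\sqrt{2L_{\tilde c}}.
$$

**Lemma A.2 (Conditional risk).** *Under (A.1–3), inequality (4) holds with $\kappa:=\max\{2,L_c\hat\ell^{-2p}\}$ and $H:=L+3B\kappa$.*

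**Proof.** By (A.1) and $k_i\ge-1$, Lemma A.1 applies with $\epsilon:=\kappa r^{2p}$. Writing $\Lambda:=1+2m\epsilon/\lambda$, we obtain

$$
\|a\|_1^2\le m\|a\|^2\le\Lambda.
$$

Let $\xi_i$ be the noise in $y_i$. In both models the prediction error is $Z+\sum_ia_i\xi_i$, where

$$
Z:=\sum_ia_ig(x_i)-g(x_*)=\sum_ia_i\big(g(x_i)-k_ig(x_*)\big)-(1-\tau)\,g(x_*).
$$

By (5), $\|g(x_i)-k_ig(x_*)\|_{L_2}\le Lr^\alpha+B\epsilon$. Since $\Lambda\ge1$ and $\epsilon\le\kappa r^\alpha$, the triangle inequality gives

$$
\|Z\|_{L_2}\le\sqrt\Lambda\,(Lr^\alpha+B\epsilon)+2B\epsilon\le\sqrt\Lambda\,Hr^\alpha.
$$

By (A.3), the conditional risk equals $\sigma_\xi^2\|a\|^2+\|Z\|_{L_2}^2$. This is at most $\Lambda(\sigma_\xi^2/m+H^2r^{2\alpha})$, which is (4). ∎

## Appendix B. Convergence Rates of the Nearest-Neighbour Distance

Both lemmas of this appendix establish that

$$
(\mathbb E\,r^s)^{1/s}\le M\Big(\frac mn\Big)^{1/d}\qquad\text{for all }1\le m\le n. \tag{6}
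$$

Theorem 1 needs only the first.

**Lemma B.1 (Moment condition).** *Let $0<s<d$, and suppose that $\mathbb E\|\mathcal X_*\|^\beta<\infty$ for some $\beta>sd/(d-s)$. Then (6) holds with $M$ depending only on $d$, $s$, $\beta$ and this moment.*

**Proof.** Put $\mathcal X_0:=\mathcal X_*$. For $0\le i\le n$, let $r_i$ be the distance from $\mathcal X_i$ to its $m$-th nearest neighbour among the other $n$ points, truncated at $1$. Then $r_0=r$, and the pairs $(\mathcal X_i,r_i)$ are identically distributed.

Let $U_i$ be the open ball with centre $\mathcal X_i$ and radius $r_i/2$. No point lies in $m+1$ of these balls. Otherwise, if $U_i$ were the largest of them, the other $m$ centres would all be at distance less than $r_i$ from $\mathcal X_i$, contrary to the definition of $r_i$.

Put $\theta:=\beta(d-s)/s$ and $\psi(x):=(1+\|x\|)^{-\theta}$. Since $\theta>d$, the function $\psi$ is integrable. Since $r_i\le1$, we have $\psi\ge2^{-\theta}\psi(\mathcal X_i)$ on $U_i$. With $V_d$ the volume of the unit ball, it follows that

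$$
2^{-d-\theta}\,V_d\sum_{i=0}^nr_i^d\,\psi(\mathcal X_i)\le\sum_{i=0}^n\int_{U_i}\psi\le m\int_{\mathbb R^d}\psi.
$$

Taking expectations gives $\mathbb E[r^d\psi(\mathcal X_*)]\le M_0\,m/n$, where $M_0$ depends only on $d$ and $\theta$. By Hölder's inequality,

$$
\mathbb E\,r^s\le\big(\mathbb E[r^d\psi(\mathcal X_*)]\big)^{s/d}\,\big(\mathbb E[\psi(\mathcal X_*)^{-s/(d-s)}]\big)^{1-s/d}.
$$

The last expectation equals $\mathbb E(1+\|\mathcal X_*\|)^\beta\le2^\beta(1+\mathbb E\|\mathcal X_*\|^\beta)$, and (6) follows. ∎

**Lemma B.2 (Compact case).** *Suppose that $P_{\mathcal X}$ has compact convex support $S$ and a density at least $\rho>0$ on $S$. Then (6) holds for every $s>0$, with $M$ depending only on $d$, $s$, $S$ and $\rho$.*

**Proof.** Let $D:=\max\{1,\operatorname{diam}S\}$. For $x\in S$, let $F_x$ be the distribution function of $\|\mathcal X_1-x\|$, which is continuous. For $0\le v\le1$, the set $x+(v/D)(S-x)$ lies in $S$ and within distance $v$ of $x$. Thus $F_x(v)\ge\eta v^d$, where $\eta:=\rho\operatorname{vol}(S)/D^d>0$.

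Given $\mathcal X_*=x$, we therefore have $\eta r^d\le F_x(d_m)$. The right-hand side is the $m$-th smallest of $n$ independent uniform variables, so its law is $\mathrm{Beta}(m,n+1-m)$. For $j:=\lceil s/d\rceil$,

$$
\mathbb E\big[(\eta r^d)^j\big]\le\prod_{i=0}^{j-1}\frac{m+i}{n+1+i}\le\Big(\frac{jm}{n}\Big)^j.
$$

Since $s\le jd$, Jensen's inequality gives (6) with $M=(j/\eta)^{1/d}$. ∎

## Appendix C. Convergence Rates Proof

**Proof of Theorem 1 and Proposition 4.** Multiply out (4), use $r^{2p}\le r^{2\alpha}$, and take expectations:

$$
\mathcal R_n\le\frac{\sigma_\xi^2}{m}+\Big(H^2+\frac{2\kappa\sigma_\xi^2}{\lambda}\Big)\mathbb E\,r^{2\alpha}+\frac{2\kappa H^2}{\lambda}\,m\,\mathbb E\,r^s.
$$

The bound (6) holds by Lemma B.1 in the setting of the theorem, and by Lemma B.2 in that of the proposition. Also, $\mathbb E\,r^{2\alpha}\le(\mathbb E\,r^s)^{2\alpha/s}$ by Jensen's inequality. Hence (1) holds with the constants

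$$
A_1':=\Big(H^2+\frac{2\kappa\sigma_\xi^2}{\lambda}\Big)M^{2\alpha},\qquad A_2':=\frac{2\kappa H^2}{\lambda}M^s.
$$

To allow for rounding $m$ to an integer, we take the larger constants $A_i:=2^{1+s/d}A_i'$.

For (3), put $h:=n^{-1/(2\gamma+d)}\le1$. Then $m=\lceil h^{-2\gamma}\rceil\le n$ satisfies $h^{-2\gamma}\le m\le2h^{-2\gamma}$ and $m/n\le2h^d$. Substituting into (1) with the constants $A_i'$ gives

$$
\mathcal R_n\le\sigma_\xi^2h^{2\gamma}+A_1h^{2\alpha}+A_2h^{2\alpha+2(p-\gamma)}\le(\sigma_\xi^2+A_1+A_2)\,h^{2\alpha},
$$

because $\alpha\le\gamma\le p$. ∎

**Remark C.1 (The bound fails for $\hat\sigma_\xi^2=0$).** Take $m=2$, $f=0$, $\sigma_\xi=\hat\ell=1$, $c(x,x')=e^{-\|x-x'\|}$ and covariates uniform on $[0,1]^d$. Then $\mathcal R_n=\frac12\mathbb E[(a_1+a_2)^2+(a_1-a_2)^2]$. With $\lambda=0$,

$$
a_1+a_2=\frac{k_1+k_2}{1+C_{12}},\qquad a_1-a_2=\frac{k_1-k_2}{1-C_{12}}\ge e^{-d_2}\,\frac{d_2-d_1}{d_2+d_1}.
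$$

As $n\to\infty$, we have $d_2\to0$ and $a_1+a_2\to1$ in probability. Given $x_*$ and $d_2$, the point $x_1$ is uniform on the ball of radius $d_2$ about $x_*$ whenever that ball lies inside the cube. Thus $P[d_1\le d_2/2]\to2^{-d}$, and so $\liminf_n\mathcal R_n\ge\frac12+2^{-d}/18$. Inequality (1) would give $\limsup_n\mathcal R_n\le\frac12$.
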